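\documentclass{article}
\usepackage[a4paper,total={6.5in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[numbers,sort,square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\rct}{\mathrm{rct}}
\newcommand{\os}{\mathrm{os}}
\newcommand{\nr}{n_{\rct}}
\newcommand{\no}{n_{\os}}
\newcommand{\Gs}{\Gamma^\star}
\newcommand{\Gh}{\hat\Gamma}
\newcommand{\Gt}{\hat\Gamma_{\mathrm{tail}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Hidden in the tails: How correlation limits\\ lower bounds for confounding strength}
\author{Claude}
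\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial yields a lower confidence bound on the strength $\Gs$ of unobserved confounding in an observational study. De Bartolomeis, Abad, Donhauser and Yang, who introduced this bound, postulated that it tightens with the correlation $\rho$ between confounder and outcome. We determine how tight any such bound can be under Gaussian dependence, assuming overlap and a known propensity score and covariate shift. First, if only mean effects are assumed to transport between the studies, valid bounds in a Gaussian location model have a ceiling that does not depend on $\Gs$. Then, we show that the ceiling disappears if effects on dichotomized outcomes transport. When the hidden propensity score reaches its extreme value on a half-line, a simple test recovers $\Gs$ for every $\rho\in(0,1)$ at the rate $N^{-\rho^2/(1+\rho^2)+o(1)}$, where $N$ is the smaller sample size. No uniformly valid bound has a better exponent, for any treatment mechanism or dimension of the confounder. Further, the largest strength that can be certified is $\min\{\nr^{\rho^2/(1-\rho^2)},\no^{\rho^2}\}^{1+o(1)}$. In a balanced design we obtain the rate up to constants, and show that knowing the correlation to be at most $\rho$ does not improve it.
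\end{abstract}

\section{Introduction}
After a treatment is approved, most evidence about it comes from observational studies, where unrecorded patient characteristics may drive both treatment and outcome. Sensitivity analysis reports how strong this confounding would have to be to change a conclusion. It does not report how strong the confounding is.

De Bartolomeis et al.~\cite{source} showed that a randomized trial gives a partial answer. They compare the average treatment effect in the trial with the sensitivity interval from the observational study, and obtain a lower confidence bound on the true confounding strength $\Gs$. In their experiments the bound is often well below $\Gs$. They postulate that its tightness is governed by the correlation between confounder and outcome, attribute the remaining gap to the sensitivity model itself, and suggest that a model accounting for this correlation could give more power.

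Yet, it is not known which part of the gap is unavoidable. Their analysis covers two extremes: a confounder that is independent of the potential outcomes, and one that produces the largest possible bias. We study the range in between, for all valid procedures at once. The answer depends on what is assumed to transport from the trial. With mean effects alone, the correlation caps the \emph{value} of the bound. With effects on dichotomized outcomes, it sets the \emph{rate} of convergence to $\Gs$. Throughout, we assume overlap and treat the observed propensity score and the covariate shift as known. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:method}, we give a finite-sample valid test based on the tails of the outcome, and an information inequality that constrains every uniformly valid lower bound.
\item In Section~\ref{sec:models}, we show that the two match under Gaussian dependence with correlation $\rho$. Up to subpolynomial factors, certifying a strength $\Gamma=(1-\varepsilon)\Gs$ bounded away from one requires
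\[
\min\{\nr,\ \no/\Gamma\}\ \gtrsim\ \varepsilon^{-2}(\Gamma/\varepsilon)^{(1-\rho^2)/\rho^2}
\]
for every treatment mechanism. This many patients suffice in location models whose hidden propensity score is extreme on a half-line (Theorem~\ref{thm:main}). In a balanced design we find the exact order of the gap, and it is unchanged if the sensitivity model also bounds the correlation by $\rho$ (Theorem~\ref{thm:exact}).
\item In Section~\ref{sec:uniform}, we analyze the synthetic distribution of~\cite{source}, whose confounder is uniform. Our bound is consistent at every noise level, but no uniformly valid bound converges at a polynomial rate, even if the correlation is close to one (Theorem~\ref{thm:uniform}).
\end{itemize}

\subsection{Related work}
The closest work is~\cite{source}. Hussain et al.~\cite{hussain} test for the presence of bias through conditional moment restrictions, and De Bartolomeis et al.~\cite{subgroups} add a tolerance and bound the bias within subgroups. These methods compare conditional mean effects, and Proposition~\ref{prop:ceiling} constrains every bound on $\Gs$ that relies only on their transportability. Fawkes et al.~\cite{fawkes} prove that nontrivial \emph{upper} confidence bounds on a sensitivity parameter do not exist without further assumptions. We ask how good the lower bounds can be. Sensitivity models with a parameter for the outcome-confounder association~\cite{ding,chernozhukov} bound the bias for given parameter values, which is a different task.

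Several of our ingredients have precedents. Howard and Pimentel~\cite{howard}, building on Rosenbaum~\cite{rosenbaum}, scan over truncations to extreme outcomes and obtain infinite design sensitivity under Gaussian errors. Their test is for a treatment effect in matched pairs. Privacy audits bound a likelihood ratio from below by comparing the frequencies of one event~\cite{jagielski}, and tail counts give lower confidence bounds for mixture proportions~\cite{meinshausen,cai}. One-sided inference on such functionals goes back to Donoho~\cite{donoho}, and the trade-off between bias and variance in a tail is classical~\cite{hall}. To our knowledge, the dependence of the best attainable bound on the correlation and on the two sample sizes has not been determined before.

\section{Setting and notation}\label{sec:setting}
We observe independent i.i.d.\ samples of $(X,T,Y)$ from a randomized trial and an observational study, of sizes $\nr$ and $\no$. They are marginals of a \emph{pair} of full distributions $(\PP^{\rct},\PP^{\os})$ over $(X,U,Y(0),Y(1),T)$. Here $U$ is unobserved, $T\in\{0,1\}$, and $Y=Y(T)$ is real-valued and possibly unbounded. As in~\cite{source}, we restrict the observational study to the covariate support of the trial. Probabilities and expectations for a single patient refer to $\PP^{\os}$ unless marked otherwise.

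In the trial, $T$ is independent of $(X,U,Y(0),Y(1))$ and equals $t$ with probability $\pi_t$. In the observational study, $T$ is independent of $(Y(0),Y(1))$ given $(X,U)$. We write $\bar t=1-t$ and
\[
e_t=e_t(X)=\PP(T=t\mid X),\qquad e_t(X,U)=\PP(T=t\mid X,U),\qquad w=d\PP^{\os}_X/d\PP^{\rct}_X .
\]
The standard normal density and distribution function are $\varphi$ and $\Phi$.

\begin{assumption}[Overlap]\label{asm:overlap}
For a known $\eta>0$ and both $t$, we have $\pi_t\ge\eta$, $e_t(X)\ge\eta$, $\eta\le w(X)\le1/\eta$ and $e_t(X,U)>0$. The quantities $\pi_t$, $e_t(X)$ and $w(X)$ are known.
\end{assumption}
This assumption is in force throughout. Knowledge of $e_t$ and $w$ only strengthens our impossibility results, and Proposition~\ref{prop:test}(iii) covers an estimated propensity score.

\begin{definition}[Transportability]
A pair \emph{transports} a function $h$ if $\EE[h(Y(1))-h(Y(0))\mid X]$ is the same in both studies. It is \emph{mean transportable} if it transports the identity, and \emph{threshold transportable} if it transports the indicator of every half-line. It is \emph{fully transportable} if the law of $(U,Y(0),Y(1))$ given $X$ is the same in both studies.
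\end{definition}
Mean transportability is the assumption of~\cite{source}, and threshold transportability is the same assumption for each dichotomized outcome. For integrable outcomes, the three conditions are increasingly strong.

\subsection{Sensitivity analysis}
The marginal sensitivity model~\cite{tan} at level $\Gamma\ge1$ lets $U$ change the odds of treatment by at most a factor $\Gamma$. Equivalently,
\begin{equation}\label{eq:null}
H_0(\Gamma):\qquad e_t(X,U)\ \ge\ \ell_t:=\frac{e_t}{e_t+\Gamma e_{\bar t}}\quad\text{a.s., for } t=0,1 .
\end{equation}
The true strength $\Gs\in[1,\infty]$ is the smallest $\Gamma$ for which~\eqref{eq:null} holds, and $\ell_t^\star$ denotes $\ell_t$ at $\Gamma=\Gs$. Note that $\ell_t\le e_t$ and $\eta/\Gamma\le\ell_t\le1/(\eta\Gamma)$.

\begin{definition}[Valid lower bound]
Fix $\alpha\in(0,1)$. A possibly randomized statistic $\Gh$ is \emph{valid under} a transportability condition if $\PP(\Gh>\Gs)\le\alpha$ for every pair that satisfies the condition. We call it \emph{valid} if it is valid under full transportability, which is the weakest of the three requirements.
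\end{definition}
The sample sizes will enter through
\[
N_\Gamma:=\min\{\nr,\ \no/\Gamma\}\qquad\text{and}\qquad N:=\min\{\nr,\no\}.
\]

\section{Methodology}\label{sec:method}
Even a weakly correlated confounder is likely to be extreme among patients with extreme outcomes. We therefore compare the two studies on events $\{Y\in A\}$, where $A$ is a half-line. For $t\in\{0,1\}$, define
\begin{align*}
S^+&=\EE^{\rct}\Big[\frac{w(X)\ind\{T=t,\,Y\in A\}}{\pi_t}\Big]+\EE^{\os}\Big[\frac{\ind\{T=\bar t,\,Y\in A\}}{1-\ell_t}\Big],\\
S^-&=\EE^{\rct}\Big[\frac{w(X)\ind\{T=\bar t,\,Y\in A\}}{\pi_{\bar t}}\Big]+\EE^{\os}\Big[\frac{\ind\{T=t,\,Y\in A\}}{\ell_t}\Big].
\end{align*}
The difference $D_t(A):=S^+-S^-$ is the risk difference in the trial minus an inverse propensity weighted upper bound on it.

\begin{lemma}\label{lem:identity}
Under threshold transportability,
\[
D_t(A)=\EE\Big[\Big(1-\frac{e_t(X,U)}{\ell_t}\Big)\Big(\ind\{Y(t)\in A\}+\frac{\ell_t}{1-\ell_t}\ind\{Y(\bar t)\in A\}\Big)\Big].
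\]
In particular, $H_0(\Gamma)$ implies $D_t(A)\le0$.
\end{lemma}
\begin{proof}
The trial terms contribute $\PP(Y(t)\in A)-\PP(Y(\bar t)\in A)$. In the observational terms, conditioning on $(X,U,Y(0),Y(1))$ replaces $\ind\{T=t\}$ by $e_t(X,U)$. It remains to use $\frac{1-e}{1-\ell}-1=(1-\frac e\ell)\frac{\ell}{1-\ell}$.
\end{proof}

\subsection{A statistical test on the tails}
Algorithm~\ref{algo} checks these inequalities over a countable family of half-lines. Its \emph{default family} consists of $(-\infty,-\sqrt j\,]$ and $[\sqrt j,\infty)$ for $j\ge1$, each with weight $\alpha_A=\alpha/(2j(j+1))$. Only finitely many of them contain data. Following~\cite{source}, we invert the test:
\[
\Gt:=\inf\{\Gamma\ge1:\ H_0(\Gamma)\text{ is not rejected}\}.
\]
Unless stated otherwise, $\Gt$ uses the default family.

\begin{algorithm}[t]
\caption{Tail test for $H_0(\Gamma)$}\label{algo}
\begin{algorithmic}[1]
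\State \textbf{Input:} both samples, strength $\Gamma$, half-lines $A$ with weights $\alpha_A>0$ such that $\sum_A\alpha_A\le\alpha$.
\State For each $A$ and $t$, compute $\hat S^+$ and $\hat S^-$ by replacing expectations with sample means.
\State Set $\nu=1/(\eta^2\nr)+\Gamma/(\eta\,\no)$.
\State \textbf{Output:} reject if $\sqrt{\hat S^+}-\sqrt{\hat S^-}>2\sqrt{\nu\log(8/\alpha_A)}$ for some $A$ and $t$.
\end{algorithmic}
\end{algorithm}

\begin{prop}[Validity and power]\label{prop:test}
The following hold for any fixed family of half-lines.

(i) The bound $\Gt$ is valid under threshold transportability.

(ii) Let the pair be fully transportable and put $q(A)=\PP(Y(0)\in A)+\PP(Y(1)\in A)$. Then $\PP(\Gt>\Gamma)\ge1-\beta$ if, for some $A$ in the family and some $t$,
\[
D_t(A)>0\qquad\text{and}\qquad N_\Gamma\,\frac{D_t(A)^2}{q(A)}>\frac{64}{\eta^3}\log\frac{32}{\alpha_A\beta}.
\]

(iii) If $e_t$ is replaced by an estimate whose odds are everywhere within a factor $K$ of the true odds, then $\Gt$ changes by at most a factor $K$.
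\end{prop}
The proof is in Appendix~\ref{apx:test}. Validity requires no model for how $U$ affects the outcome.

\subsection{A limit for all valid lower bounds}
The two studies reveal the law of $Y(t)$ given $X$, both overall and among the patients who received $t$. The next lemma gives a condition for such laws to be compatible with $H_0(\Gamma)$. It is a version of the likelihood ratio description of the model~\cite{tan,dorn}, and its proof is the randomized response construction of~\cite{kairouz}.

\begin{lemma}\label{lem:realize}
Let $\Gamma>1$. For $t=0,1$, let $P_t(\cdot\mid x)$ and $F_t(\cdot\mid x)$ be probability kernels with
\[
e_t+e_{\bar t}/\Gamma\ \le\ dF_t/dP_t\ \le\ e_t+\Gamma e_{\bar t}.
\]
There is a fully transportable pair with the given covariate laws and $\pi_t,e_t$, with a binary confounder and with strength at most $\Gamma$, in which $Y$ given $(X,T=t)$ has law $P_t$ in the observational study and $F_t$ in the trial.
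\end{lemma}
\begin{proof}
The kernel $Q_t=(F_t-e_tP_t)/e_{\bar t}$ is a probability kernel with $dQ_t/dP_t\in[1/\Gamma,\Gamma]$. Draw $T$ according to $e_t(X)$. Independently of $(X,T)$, set $W=T$ with probability $\Gamma/(\Gamma+1)$, and $W=1-T$ otherwise. Given $(X,W,T)$, draw $Y(0)$ and $Y(1)$ independently, with
\[
Y(t)\sim\frac{\Gamma P_t-Q_t}{\Gamma-1}\ \text{ if }W=t,\qquad Y(t)\sim\frac{\Gamma Q_t-P_t}{\Gamma-1}\ \text{ if }W=\bar t .
\]
The confounder $W$ multiplies the odds of treatment by $\Gamma^{\pm1}$. Averaging over $W$ shows that $Y(t)$ has law $P_t$ given $(X,T=t)$ and $Q_t$ given $(X,T=\bar t)$, hence $F_t$ given $X$. In the trial, use the same law of $(W,Y(0),Y(1))$ given $X$.
\end{proof}

We measure the visible violation of $H_0(\Gamma)$ by
\[
J(\Gamma):=\sum_{s,t\in\{0,1\}}\EE\Big[\Big(1-\frac{\PP(T=s\mid X,Y(t))}{\ell_s}\Big)_+^2\Big].
\]

\begin{theorem}[Information inequality]\label{thm:info}
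For every fully transportable pair, every $\Gamma>1$ and every valid $\Gh$,
\[
\PP(\Gh>\Gamma)\ \le\ \alpha+\eta^{-2}\sqrt{6N_\Gamma J(\Gamma)}.
\]
\end{theorem}
The proof is in Appendix~\ref{apx:info}. It builds two null pairs, one that alters only the trial and one that alters only the observational study. The inequality holds at each pair separately, so it also applies to a procedure that was tuned to that pair.

\section{Gaussian confounders}\label{sec:models}
We now determine the effect of the correlation and of the observational sample size, the two factors that are varied experimentally in~\cite{source}. The distributions below describe where we evaluate a procedure. The procedure itself must be valid without them.

\subsection{Distributions}
Fix $\rho\in(0,1)$ and $M\ge1$, and put $\kappa=(1-\rho^2)/\rho^2$. A fully transportable pair is \emph{$\rho$-Gaussian} if $U\sim\mathcal N(0,I_k)$ given $X$, and
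\[
Y(t)=G_t(X,V_t),\qquad V_t=\rho U+\sqrt{1-\rho^2}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I_k),
\]
with $(\xi_0,\xi_1)$ independent of $(X,U,T)$. The dimension $k$, the measurable maps $G_t$ and the mechanism $e_t(X,U)$ are arbitrary. We use three nested special cases.
\begin{itemize}
\item In a \emph{location model}, $k=1$ and $Y(t)=m_t(X)+V_t$ with $|m_t|\le M$. Then $\rho$ is the correlation between $U$ and $Y(t)$ given $X$.
\item A location model is \emph{saturated} if, for some $t$, we have $e_t(X,U)=\ell^\star_t$ whenever $U\le-M$. The mechanism is unrestricted elsewhere. For $M\ge\Phi^{-1}(1-\eta)$, this includes the two-valued threshold mechanisms of the kind used in~\cite{source}.
\item In the \emph{balanced design}, $m_0$ and $m_1$ are constants, and $e_1(X,U)$ equals $\Gs/(\Gs+1)$ if $U>0$ and $1/(\Gs+1)$ otherwise.
\end{itemize}

\subsection{Results}
\paragraph{A ceiling under mean transportability}
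Define $\psi(\Gamma)=(\Gamma-\Gamma^{-1})\,\varphi\big(\Phi^{-1}(\frac1{\Gamma+1})\big)$. It tends to infinity with $\Gamma$, and $\psi(\Gamma)\sim\sqrt{2/\pi}\,(\Gamma-1)$ as $\Gamma\downarrow1$. Let $\Gamma_\rho$ be the smallest $\Gamma\ge1$ with $\psi(\Gamma)\ge(\kappa\eta(1-\eta))^{-1/2}$. Thus $\Gamma_\rho$ is finite, and $\Gamma_\rho=1+O(\rho)$ as $\rho\to0$ for fixed $\eta$.

\begin{prop}\label{prop:ceiling}
If $\Gh$ is valid under mean transportability, then $\PP(\Gh>\Gamma_\rho)\le\alpha$ in every location model, whatever the value of $\Gs$ and the sample sizes.
\end{prop}
\begin{proof}
Put $\Gamma=\Gamma_\rho$. For $\xi\sim\mathcal N(0,1)$, let $R_0(\xi)$ equal $\Gamma$ if $\xi>\Phi^{-1}(\frac\Gamma{\Gamma+1})$ and $1/\Gamma$ otherwise. Then $\EE R_0(\xi)=1$ and $\EE[\xi R_0(\xi)]=\psi(\Gamma)$. The difference $b_t(X)=\EE[Y(t)\mid X,T=\bar t]-\EE[Y(t)\mid X,T=t]$ satisfies
\[
|b_t(X)|=\frac{\rho\,|\Cov(U,T\mid X)|}{e_0e_1}\le\frac\rho{\sqrt{\eta(1-\eta)}}\le\sqrt{1-\rho^2}\,\psi(\Gamma).
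\]
Hence some convex combination $R_{t,x}(\xi)$ of $R_0(\xi)$ and $R_0(-\xi)$ has $\sqrt{1-\rho^2}\,\EE[\xi R_{t,x}(\xi)]=b_t(x)$. Let $P_t$ be the observational law of $Y$ given $(X,T=t)$, and set
\[
Q_t(B\mid x)=\EE[R_{t,x}(\xi_t)\ind\{Y\in B\}\mid X=x,T=t],\qquad F_t=e_tP_t+e_{\bar t}Q_t .
\]
Then $dQ_t/dP_t\in[1/\Gamma,\Gamma]$, and $F_t$ has mean $\EE[Y(t)\mid X]$. Take the observational distribution from Lemma~\ref{lem:realize} together with the \emph{original} trial. This pair is mean transportable, has strength at most $\Gamma$, and generates the same data as the original pair.
\end{proof}
Since the data have identical laws, the conclusion also holds in the limit for bounds that are only asymptotically valid. The setting of~\cite{source} further asks that the law of the potential outcomes given $(X,U)$ be shared by the studies. This can be arranged by appending the potential outcomes to the confounder in both studies, which does not change the strength.

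\paragraph{Effect of the correlation}
Our main result shows that threshold transportability removes the ceiling, and gives the number of patients that this costs.

\begin{theorem}[Sample complexity]\label{thm:main}
Fix $\Gamma_0>1$ and $\beta\in(0,1)$. There is a constant $C$, depending only on $(\rho,\eta,M,\Gamma_0,\alpha,\beta)$, such that the following holds whenever $\Gamma_0\le\Gamma<\Gs<\infty$. Put
\[
\varepsilon=1-\Gamma/\Gs,\qquad L=2+\log(\Gamma/\varepsilon),\qquad N^\star=\varepsilon^{-2}(\Gamma/\varepsilon)^{(1-\rho^2)/\rho^2}.
\]

(i) If $N_\Gamma\le N^\star e^{-C\sqrt L}$, then $\PP(\Gh>\Gamma)\le\alpha+\beta$ for every valid $\Gh$ and every $\rho$-Gaussian pair of strength $\Gs$.

(ii) If $N_\Gamma\ge N^\star e^{C\sqrt L}$, then $\PP(\Gt>\Gamma)\ge1-\beta$ in every saturated location model of strength $\Gs$.
\end{theorem}
The proof is in Appendix~\ref{apx:main}. Intuitively, among the fraction $q$ of patients with the most extreme outcomes, a fraction of about $q^{1/\kappa}$ have an ordinary value of $U$. This fraction must be below $\varepsilon/\Gamma$ for the violation to be visible, and the tail must contain about $\varepsilon^{-2}$ patients from each arm of each study. Gaussian noise stability shows that no other mechanism or dimension gives a better exponent.

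For fixed $\Gs>1$, the optimal gap in a saturated location model is therefore $N^{-\rho^2/(1+\rho^2)+o(1)}$, and $\Gt$ attains it without knowing $\rho$. The exponent increases from $0$ to the parametric value $1/2$ as $\rho$ goes from $0$ to $1$. In the balanced design we can remove the $o(1)$. Recall that the maximal correlation of two variables is the supremum of the correlation over square-integrable transformations of each.

\begin{theorem}[Exact order of the gap]\label{thm:exact}
Fix a balanced design with $1<\Gs<\infty$, let $N\to\infty$, and put
\[
r_N=N^{-\frac{\rho^2}{1+\rho^2}}\,(\log N)^{\frac{2\rho^2-1}{2(1+\rho^2)}} .
\]

(i) For every $\beta>0$ there is $c>0$ such that, for large $N$, every valid $\Gh$ has $\PP(\Gh>\Gs-c\,r_N)\le\alpha+\beta$. This remains true if validity is required only for fully transportable pairs in which the maximal correlation of the confounder with each $Y(t)$, given $X$, is at most $\rho$.

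(ii) There is a bound $\Gh$ that is valid under threshold transportability, does not use $\rho$, $m_0$, $m_1$ or $\Gs$, and satisfies $(\Gs-\Gh)_+=O_{\PP}(r_N)$.
\end{theorem}
The proof is in Appendix~\ref{apx:exact}. Part (i) addresses the first direction for future work in~\cite{source}. In this design, adding the true correlation to the sensitivity model as an upper limit does not improve on the order attained in part (ii).

\paragraph{Effect of the observational sample size}
Under strong confounding, the two samples play different roles.

\begin{corollary}[Largest certifiable strength]\label{cor:max}
Fix $\rho,\eta,M$ and $\zeta\in(0,1)$, and let
\[
\Gamma_{\max}=\min\big\{\nr^{\rho^2/(1-\rho^2)},\ \no^{\rho^2}\big\}\to\infty .
\]
Then $\PP(\Gh>\Gamma_{\max}^{1+\zeta})\le\alpha+o(1)$, uniformly over valid bounds and $\rho$-Gaussian pairs of finite strength. Conversely, $\PP(\Gt>\Gamma_{\max}^{1-\zeta})\to1$, uniformly over saturated location models with $\Gamma_{\max}\le\Gs<\infty$.
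\end{corollary}
\begin{proof}
Since $1+\kappa=1/\rho^2$, we have $N_\Gamma\Gamma^{-\kappa}=\min\{\nr\Gamma^{-\kappa},\no\Gamma^{-1/\rho^2}\}$. At $\Gamma=\Gamma_{\max}^{1+\zeta}$ this is at most $\Gamma_{\max}^{-\zeta\kappa}$. If $\Gs\le\Gamma$, the first claim follows from validity. Otherwise Theorem~\ref{thm:main}(i) applies, because $N^\star e^{-C\sqrt L}\ge\Gamma^{\kappa-o(1)}$ uniformly in $\varepsilon$. At $\Gamma=\Gamma_{\max}^{1-\zeta}$ the minimum is at least $\Gamma_{\max}^{\zeta\kappa}$, and eventually $\varepsilon\ge1/2$, so Theorem~\ref{thm:main}(ii) applies. In both cases $\beta$ is arbitrary.
\end{proof}
Thus a larger observational study improves the exponent until $\no\approx\nr^{1/(1-\rho^2)}$, and not beyond. For $\rho=1/2$, the limit is $\min\{\nr^{1/3},\no^{1/4}\}$.

\paragraph{Mechanisms that do not saturate}
The tail test is also nearly optimal for mechanisms such as a logistic model in $U$, where $\Gs$ is infinite.

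\begin{prop}\label{prop:monotone}
Consider a location model in which $e_1(X,U)$ is a monotone function of $U$ alone, and let $\Gamma>1$. Suppose that some valid bound has $\PP(\Gh>\Gamma)\ge2\alpha$. If both sample sizes are multiplied by at least $\exp(C\sqrt{\log(3+N_\Gamma)})$, then $\PP(\Gt>\Gamma)\ge1-\beta$. Here $C$ depends only on $(\eta,M,\alpha,\beta)$.
\end{prop}
The proof is in Appendix~\ref{apx:monotone}.

\section{A bounded confounder}\label{sec:uniform}
Finally, we return to the synthetic distribution of~\cite{source}. On the support of the trial, $X\sim\mathrm{Unif}(-1,1)$ and $U\sim\mathrm{Unif}(0,1)$ are independent in both studies, $\pi_t=1/2$, and
\[
Y(t)=(2t-1)(X+1)+U+\sigma\xi_t,\qquad e_1(X)=\frac1{1+\exp(-0.75X-0.5)},
\]
with standard normal noise independent of $(X,U,T)$. The hidden propensity score $e_1(X,U)$ is $1-\ell_0^\star$ if $U\le p_1(X)$ and $\ell_1^\star$ otherwise, where $p_1=(\Gs e_1+e_0)/(\Gs+1)$. Let $d=p_1(1)$. For the value $\Gs=5$ used in~\cite{source}, $d\approx0.68$.

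\begin{theorem}\label{thm:uniform}
Fix $\sigma>0$, $1<\Gs<\infty$ and $\gamma>0$. Let $N\to\infty$ and put $\varepsilon_N=\exp(-\gamma\,d\sqrt{2\log N}/\sigma)$.

(i) If $\gamma>1$, every valid $\Gh$ has $\PP(\Gh>(1-\varepsilon_N)\Gs)\le\alpha+o(1)$.

(ii) If $\gamma<1$, then $\PP(\Gt>(1-\varepsilon_N)\Gs)\to1$.
\end{theorem}
The proof is in Appendix~\ref{apx:uniform}. The gap observed in~\cite{source} can thus be closed asymptotically at every noise level. However, the optimal rate is slower than every power of $N$, although the correlation given $X$, which is $(1+12\sigma^2)^{-1/2}$, can be arbitrarily close to one. In terms of rates, a weakly correlated Gaussian confounder can be easier to quantify than a strongly correlated uniform one.

\section{Discussion and future work}
Our results make the postulate of~\cite{source} precise for Gaussian confounders, and show that correlation alone does not determine the rate outside that family. They also locate the obstacle. Under mean transportability the ceiling applies to every method, whereas under threshold transportability it can be passed without changing the sensitivity model.

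The improvement has limitations. Threshold transportability is the stronger assumption, and a trial that excludes patients at risk of extreme outcomes may violate it. Dichotomizing adds no information when the outcome is already binary. The constants in Algorithm~\ref{algo} are conservative, and we make no claim about its performance at moderate sample sizes. Apart from Proposition~\ref{prop:ceiling}, our impossibility results require the level to hold uniformly over pairs, and do not cover procedures that are valid only pointwise in the limit.

We leave two questions open. The first is the optimal constant in Theorem~\ref{thm:exact}. The second is the optimal rate when the propensity score cannot be estimated uniformly to within the gap, so that Proposition~\ref{prop:test}(iii) no longer preserves the rate.

\appendix
\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:test}}\label{apx:test}
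Let $\hat\mu$ be the mean of $n$ i.i.d.\ variables in $[0,1]$ with expectation $\mu$. By~\cite[Theorem~1]{hoeffding}, $\PP(\hat\mu\ge y)\le e^{-n\,\mathrm{kl}(y,\mu)}$ for $y\ge\mu$, and likewise for the lower tail, where $\mathrm{kl}$ is the Bernoulli relative entropy. Relative entropy dominates squared Hellinger distance, so $\mathrm{kl}(y,\mu)\ge(\sqrt y-\sqrt\mu)^2$. For variables in $[0,B]$, each of the two events $\pm(\sqrt{\hat\mu}-\sqrt\mu)>\sqrt{Bx/n}$ therefore has probability at most $e^{-x}$.

The trial summands in $\hat S^\pm$ are at most $\eta^{-2}$, and the observational summands are at most $\Gamma/\eta$. Apply the triangle inequality in $\RR^2$ to the square roots of the two means. For $S\in\{S^+,S^-\}$ and either sign, this gives
\begin{equation}\label{eq:conc}
\PP\Big(\pm\big(\sqrt{\hat S}-\sqrt S\big)>\sqrt{\nu x}\Big)\le2e^{-x}.
\end{equation}
As $\Gamma$ increases, $\hat S^+$ does not increase, $\hat S^-$ and $\nu$ do not decrease, and all three are continuous. Hence $\Gt>\Gamma$ if and only if $H_0(\Gamma)$ is rejected.

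(i) We may assume $\Gs<\infty$. At $\Gamma=\Gs$, Lemma~\ref{lem:identity} gives $S^+\le S^-$. By~\eqref{eq:conc}, a given $(A,t)$ causes rejection with probability at most $4\cdot\alpha_A/8$. Now sum over $A$ and $t$.

(ii) Full transportability gives $S^+\le q(A)/\eta$, so
\[
\sqrt{S^+}-\sqrt{S^-}\ \ge\ \frac{D_t(A)}{2\sqrt{q(A)/\eta}} .
\]
By~\eqref{eq:conc}, the test rejects with probability at least $1-\beta$ if the right side exceeds $2\sqrt\nu\,(\sqrt{\log(8/\alpha_A)}+\sqrt{\log(4/\beta)})$. The stated condition implies this, because $\nu\le2/(\eta^2N_\Gamma)$.

(iii) The estimated $\ell_t$ at level $K\Gamma$ is at most the true $\ell_t$ at level $\Gamma$. So rejection at $K\Gamma$ with the estimate implies rejection at $\Gamma$ with the true propensity score. The same holds with the roles exchanged. \qed

\subsection{Proof of Theorem~\ref{thm:info}}\label{apx:info}
We clip a likelihood ratio to the range allowed by Lemma~\ref{lem:realize}. The next lemma controls the cost of restoring its normalization.

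\begin{lemma}\label{lem:clip}
Let $r\ge0$ be a random variable with $\EE r=1$, let $0<a<1<b$, and put $\lambda_a=\frac{a(b-1)}{b-a}$ and $\lambda_b=\frac{b(1-a)}{b-a}$. There is a function $r'$ of $r$ with values in $[a,b]$ such that $\EE r'=1$ and
\[
\tfrac12\EE\big(\sqrt r-\sqrt{r'}\big)^2\le\EE\Big[\frac{(r-b)_+^2}{\max\{r,b\}}+\frac{(a-r)_+^2}a\Big]+\frac{(\EE(r-b)_+)^2}{\lambda_a}+\frac{(\EE(a-r)_+)^2}{\lambda_b}.
\]
\end{lemma}
\begin{proof}
Let $\bar r$ be $r$ clipped to $[a,b]$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max\{x,y\}$, the first term on the right bounds $\EE(\sqrt r-\sqrt{\bar r})^2$. It suffices to bound $\EE(\sqrt{\bar r}-\sqrt{r'})^2$ by the other two terms. Put $\delta=|1-\EE\bar r|$.

If $\EE\bar r\le1$, then $\delta\le\EE(r-b)_+$. Take $r'=\min\{c\bar r,b\}$ with the smallest $c\ge1$ for which $\EE r'=1$. We have $0\le r'-\bar r\le(1-1/c)r'$, with equality on the right when $r'<b$. As $r'\ge a$ has mean one, $\PP(r'=b)\le\frac{1-a}{b-a}$, so $\EE[r'\ind\{r'<b\}]\ge\lambda_a$. Thus $1-1/c\le\delta/\lambda_a$, and
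\[
\EE(\sqrt{\bar r}-\sqrt{r'})^2\le\EE\big[(r'-\bar r)^2/r'\big]\le(1-1/c)\delta\le\delta^2/\lambda_a .
\]

If $\EE\bar r>1$, then $\delta\le\EE(a-r)_+$. Take $r'=\max\{c\bar r,a\}$ with the largest $c\in(0,1)$ for which $\EE r'=1$. Now $0\le\bar r-r'\le(1/c-1)r'$, with equality on the right when $r'>a$. Further, $\PP(r'=a)\le\frac{b-1}{b-a}$, so $\EE[r'\ind\{r'>a\}]\ge\lambda_b$. The same argument gives the bound $\delta^2/\lambda_b$.
\end{proof}

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Fix $t$ and condition on $X=x$. Let $F_t$ be the law of $Y(t)$, let $P_t$ be its law given $T=t$, and let $g(y)=\PP(T=t\mid X=x,Y(t)=y)$. Then $dP_t/dF_t=g/e_t>0$. Define
\[
\Delta=\Big(1-\frac g{\ell_t}\Big)_+,\qquad \Delta'=\Big(1-\frac{1-g}{\ell_{\bar t}}\Big)_+,\qquad J_t(x)=\int(\Delta^2+\Delta'^2)\,dF_t ,
\]
so that $J(\Gamma)=\sum_t\EE J_t(X)$. The interval in Lemma~\ref{lem:realize} is $[a,b]=[e_t/(1-\ell_{\bar t}),\,e_t/\ell_t]$. The constructions below are measurable in $x$, since $c$ in Lemma~\ref{lem:clip} is an extreme root of a continuous monotone equation.

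\paragraph{Altering the trial}
Apply Lemma~\ref{lem:clip} under $P_t$ to $r=e_t/g$ and $[a,b]$. Here
\[
(r-b)_+=r\Delta,\qquad (a-r)_+=\frac{\ell_{\bar t}}{1-\ell_{\bar t}}\,r\Delta'\le\frac{r\Delta'}\eta,\qquad \lambda_a=\frac{\Gamma e_t+e_{\bar t}}{\Gamma+1}\ge\eta,\qquad\lambda_b=\frac{e_t+\Gamma e_{\bar t}}{\Gamma+1}\ge\eta .
\]
We have $r\,dP_t=dF_t$, and $r\le a$ where $\Delta'>0$. Hence $dF_t'=r'dP_t$ satisfies
\begin{equation}\label{eq:hrct}
\mathsf H^2(F_t,F_t')\le2J_t(x)/\eta^2+2J_t(x)/\eta^3\le4J_t(x)/\eta^3 .
\end{equation}
Lemma~\ref{lem:realize} applied to $(P_t,F_t')$ gives a pair of strength at most $\Gamma$ whose observational data have the original law. Since $w\ge\eta$, the squared Hellinger distance for one trial patient is at most $4J(\Gamma)/\eta^4$.

\paragraph{Altering the observational study}
Apply Lemma~\ref{lem:clip} under $F_t$ to $r=g/e_t$ and $[1/b,1/a]$. The two constants $\lambda$ are now $1/(\Gamma+1)$ and $\Gamma/(\Gamma+1)$, both at least $1/(2\Gamma)$. Moreover,
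\[
(r-1/a)_+=\frac{\ell_{\bar t}}{e_t}\Delta'\le\frac{\Delta'}{\eta^2\Gamma},\qquad(1/b-r)_+=\frac\Delta b,\qquad\frac1b\le\frac1{\eta^2\Gamma}.
\]
Hence $dP_t'=r'dF_t$ satisfies
\begin{equation}\label{eq:hos}
\mathsf H^2(P_t,P_t')\le\frac{2J_t(x)}{\eta^4\Gamma}+\frac{4J_t(x)}{\eta^4\Gamma}=\frac{6J_t(x)}{\eta^4\Gamma}.
\end{equation}
Lemma~\ref{lem:realize} applied to $(P_t',F_t)$ gives a pair of strength at most $\Gamma$ whose trial data have the original law. The squared Hellinger distance for one observational patient is at most $6J(\Gamma)/(\eta^4\Gamma)$.

Squared Hellinger distance is subadditive over independent patients, and $\mathsf H$ dominates total variation. So for one of the two new pairs, the law of the data is within total variation $\eta^{-2}\sqrt{6N_\Gamma J(\Gamma)}$ of the original. Under that pair, $\{\Gh>\Gamma\}$ has probability at most $\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}
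Implicit constants depend only on the parameters listed in the theorem.

\paragraph{Decomposing the mechanism}
This step does not use Gaussianity. Write $e_s(X,U)=\ell_s^\star+\omega\,h_s(X,U)$ with $h_s\in[0,1]$, where
\[
\omega=1-\ell_0^\star-\ell_1^\star=\frac{e_0e_1((\Gs)^2-1)}{(e_0+\Gs e_1)(e_1+\Gs e_0)}\in\big[\eta^2(1-\Gamma_0^{-2}),\,1\big].
\]
Then $p_s:=\EE[h_s\mid X]=(\Gs e_s+e_{\bar s})/(\Gs+1)\in[\eta,1-\eta]$. Direct substitution gives
\begin{equation}\label{eq:decomp}
1-\frac{e_s(X,U)}{\ell_s}=\delta_s\Big(1-\frac{h_s}{\theta_s}\Big),\qquad\delta_s=1-\frac{\ell_s^\star}{\ell_s}=\varepsilon(1-\ell_s^\star)\in[\eta\varepsilon,\varepsilon],\qquad\theta_s=\frac{\delta_s\ell_s}\omega\asymp\frac\varepsilon\Gamma .
\end{equation}
Since $\ell_s\le e_s$, we also have $\theta_s\le p_s\le1-\eta$. By Mills' ratio, every $\theta\le1-\eta$ with $\theta\asymp\varepsilon/\Gamma$ satisfies $\Phi^{-1}(\theta)=-\sqrt{2L}+O(1)$, and consequently
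\begin{equation}\label{eq:mills}
\Phi\big(\sqrt\kappa\,\Phi^{-1}(\theta)+O(1)\big)=(\varepsilon/\Gamma)^\kappa e^{O(\sqrt L)} .
\end{equation}

\paragraph{Proof of (i)}
We use Borell's inequality~\cite{borell}; see~\cite{mossel} for its functional form. Let $U$ and $V=\rho U+\sqrt{1-\rho^2}\,\xi$ be as in Section~\ref{sec:models}, with first coordinates $U^{(1)}$ and $V^{(1)}$. For measurable $f_1,f_2:\RR^k\to[0,1]$, the inequality states that
\[
\EE[f_1(U)f_2(V)]\le\PP\big(U^{(1)}\le\Phi^{-1}(\EE f_1(U)),\ V^{(1)}\le\Phi^{-1}(\EE f_2(V))\big).
\]

\begin{lemma}\label{lem:borell}
Let $h:\RR^k\to[0,1]$ have $\EE h(U)=p\in(0,1)$, and put $H=\EE[h(U)\mid V]$. For every $\theta\in(0,1)$,
\[
\EE(1-H/\theta)_+\le\Phi\big(\sqrt\kappa\,\Phi^{-1}(\theta)-\Phi^{-1}(p)/\rho\big).
\]
\end{lemma}
\begin{proof}
Let $B=\{H<\theta\}$, and let $B^\circ=\{V^{(1)}\le\Phi^{-1}(\PP(B))\}$. Define
\[
H^\circ=\PP\big(U^{(1)}>-\Phi^{-1}(p)\mid V\big)=\Phi\Big(\frac{\rho V^{(1)}+\Phi^{-1}(p)}{\sqrt{1-\rho^2}}\Big).
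\]
Borell's inequality for $1-h$ and $\ind_B$ gives $\EE[H\ind_B]\ge\EE[H^\circ\ind_{B^\circ}]$. Therefore
\[
\EE(\theta-H)_+=\EE[(\theta-H)\ind_B]\le\EE[(\theta-H^\circ)\ind_{B^\circ}]\le\theta\,\PP(H^\circ<\theta).
\]
The last probability is the claimed bound.
\end{proof}

Put $H_{s,t}=\EE[h_s\mid X,V_t]$. We have $\PP(T=s\mid X,Y(t))=\EE[e_s(X,U)\mid X,Y(t)]$, and $Y(t)$ is a function of $(X,V_t)$. Jensen's inequality and~\eqref{eq:decomp} give the first inequality below. The second follows from $(1-H/\theta)_+\le1$ and Lemma~\ref{lem:borell}, applied given $X$:
\begin{equation}\label{eq:Jbound}
J(\Gamma)\le\varepsilon^2\sum_{s,t}\EE(1-H_{s,t}/\theta_s)_+^2\le2\varepsilon^2\sum_s\EE\,\Phi\big(\sqrt\kappa\,\Phi^{-1}(\theta_s)-\Phi^{-1}(p_s)/\rho\big).
\end{equation}
By~\eqref{eq:mills}, $J(\Gamma)\le e^{O(\sqrt L)}/N^\star$. For large enough $C$, Theorem~\ref{thm:info} gives the claim.

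\paragraph{Proof of (ii)}
By symmetry, assume that the model saturates for $t=1$. Suppose that a half-line $A$ satisfies $H_{1,t}\le\theta_1/2$ on $\{Y(t)\in A\}$ for both $t$. Insert~\eqref{eq:decomp} in Lemma~\ref{lem:identity}, and condition the term containing $Y(t)$ on $(X,V_t)$. This gives
\begin{equation}\label{eq:Dbound}
D_1(A)\ge\frac{\eta\varepsilon}2\Big(\PP(Y(1)\in A)+\frac\eta\Gamma\,\PP(Y(0)\in A)\Big).
\end{equation}
It remains to find such an $A$ in the default family. Since $h_1=0$ when $U\le-M$,
\[
H_{1,t}\le\PP(U>-M\mid V_t)=\Phi\big((\rho V_t+M)/\sqrt{1-\rho^2}\big).
\]
Let $\theta\asymp\varepsilon/\Gamma$ be a deterministic lower bound for $\theta_1$, and put $v=\sqrt\kappa\,\Phi^{-1}(\theta/2)-M/\rho<0$. Then $V_t\le v$ implies $H_{1,t}\le\theta_1/2$. Take the smallest $j$ with $\sqrt j\ge M-v$, and $A=(-\infty,-\sqrt j\,]$. Now $Y(t)\in A$ implies $V_t\le v$, so~\eqref{eq:Dbound} holds.

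Both $\PP(Y(0)\in A)$ and $\PP(Y(1)\in A)$ lie between $\Phi(v-2M-1)$ and $\Phi(v)$. By~\eqref{eq:mills}, both equal $(\varepsilon/\Gamma)^\kappa e^{O(\sqrt L)}$. Hence $D_1(A)^2/q(A)\ge e^{-O(\sqrt L)}/N^\star$. Finally, $j=O(L)$, so $\log(1/\alpha_A)=O(\log L)$. For large enough $C$, Proposition~\ref{prop:test}(ii) applies. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{apx:exact}
Constants may now depend on the design. We have $p_s=1/2$, $\theta_s\asymp\varepsilon$, $N_\Gamma\asymp N$ and $H_{1,t}=\Phi(V_t/\sqrt\kappa)$. Mills' ratio and the definition of $r_N$ give
\begin{equation}\label{eq:fine}
\Phi\big(\sqrt\kappa\,\Phi^{-1}(\theta)\big)\asymp\theta^\kappa(\log(1/\theta))^{(\kappa-1)/2}\ \text{ as }\theta\to0,\qquad N\,r_N^{2+\kappa}(\log N)^{(\kappa-1)/2}=1 .
\end{equation}

\paragraph{Proof of (i)}
Let $\Gamma=\Gs-c\,r_N$. By~\eqref{eq:Jbound} and~\eqref{eq:fine}, $\limsup_N NJ(\Gamma)\lesssim c^{2+\kappa}$. For small $c$, Theorem~\ref{thm:info} proves the first claim. For the second, it suffices to show that both null pairs from Appendix~\ref{apx:info} obey the correlation constraint when $N$ is large.

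Let $\PP'$ be the observational distribution of either null pair. Its confounder $W$ is a fair coin, and its conditional laws do not depend on $X$. Put $\tau_\Gamma=(\Gamma-1)/(\Gamma+1)$. By construction,
\[
g':=\PP'(T=1\mid Y(t))=\tfrac12+\tau_\Gamma\big(\PP'(W=1\mid Y(t))-\tfrac12\big).
\]
As $W$ is binary, its squared maximal correlation with $Y(t)$ is $4\Var'(\PP'(W=1\mid Y(t)))=4\Var'(g')/\tau_\Gamma^2$. Under the true pair, the corresponding propensity is $g=\frac12+\tau_{\Gs}(\Phi(V_t/\sqrt\kappa)-\frac12)$.

The joint law of $(T,Y(t))$ has the two components $P_t/2$ and $F_t-P_t/2$. Since $J(\Gamma)\to0$, the bounds~\eqref{eq:hrct} and~\eqref{eq:hos} show that its version under $\PP'$ converges in total variation to the true one. The functional
\[
\EE g^2=\sup_{f:\RR\to[0,1]}\EE\big[2Tf(Y(t))-f(Y(t))^2\big]
\]
is continuous in total variation, so $\Var'(g')\to\Var(g)$.

Two conditionally independent copies of $U$ given $V_t$ have correlation $\rho^2$. The Gaussian orthant formula thus gives $\Var\Phi(V_t/\sqrt\kappa)=\arcsin(\rho^2)/(2\pi)$. Hence the squared maximal correlation under $\PP'$ tends to $\frac2\pi\arcsin(\rho^2)$, which is strictly less than $\rho^2$.

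\paragraph{Proof of (ii)}
Split each sample in half. We choose one half-line from the first halves, and run Algorithm~\ref{algo} on the second halves with that half-line and $\alpha_A=\alpha$. Conditioning on the first halves shows that the result is valid under threshold transportability, however the choice is made.

Let $\hat m_t$ be the mean outcome in arm $t$ of the first half of the trial. We have $\EE[V_1\mid U]=\rho U$ and $\EE[V_1^3-3V_1\mid U]=\rho^3(U^3-3U)$. Given $T=1$, the confounder has density $(1+\tau_{\Gs}\operatorname{sign}u)\varphi(u)$. Therefore
\[
\EE[V_1\mid T=1]=\tau_{\Gs}\rho\sqrt{2/\pi},\qquad\EE[V_1^3-3V_1\mid T=1]=-\tau_{\Gs}\rho^3\sqrt{2/\pi}.
\]
Estimate both moments from the treated observational patients, with $Y-\hat m_1$ in place of $V_1$. Let $\hat\rho^2$ be minus the ratio of the second estimate to the first. Use fixed default values if an estimate is undefined or $\hat\rho^2\notin(0,1)$. Then $\hat m_t-m_t$ and $\hat\rho-\rho$ are $O_\PP(N^{-1/2})$.

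Let $v_N(\rho)=\sqrt\kappa\,\Phi^{-1}(\min\{r_N,1/2\})$, viewed as a function of $\rho$. Its derivative is $O(\log N)$ near the true value. Choose
\[
A=\big(-\infty,\ \min\{\hat m_0,\hat m_1\}+v_N(\hat\rho)\big].
\]
With probability tending to one, the endpoint is within $1/\log N$ of $\min\{m_0,m_1\}+v_N(\rho)$. Since $|v_N(\rho)|=O(\sqrt{\log N})$, such a shift changes the relevant Gaussian tail probabilities by a factor $1+o(1)$. On this event and for large $N$, we thus have $H_{1,t}\le2r_N$ whenever $Y(t)\in A$. By~\eqref{eq:fine}, we also have $q(A)\asymp\Phi(v_N(\rho))\asymp1/(Nr_N^2)$.

Take $\varepsilon=Kr_N$ with $K$ large enough that $2r_N\le\theta_1/2$. Then~\eqref{eq:Dbound} gives $D_1(A)\gtrsim\varepsilon q(A)$, so $ND_1(A)^2/q(A)\gtrsim K^2$. For any $\beta>0$ and large enough $K$, Proposition~\ref{prop:test}(ii) shows that the bound exceeds $(1-Kr_N)\Gs$ with probability at least $1-\beta-o(1)$. \qed

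\subsection{Proof of Proposition~\ref{prop:monotone}}\label{apx:monotone}
Put $\Lambda=\log(3+N_\Gamma)$ and $J=J(\Gamma)$. Theorem~\ref{thm:info} gives $J\ge\alpha^2\eta^4/(6N_\Gamma)$. The functions
\[
\Delta_s(v)=\big(1-\EE[e_s(X,U)\mid V_t=v]/\ell_s\big)_+
\]
are monotone and do not depend on $X$ or $t$, and $J=2\sum_s\EE\Delta_s(V_1)^2$. Choose $s$ with $\EE\Delta_s(V_1)^2\ge J/4$. As the default family is symmetric, we may assume that $\Delta_s$ is nonincreasing.

Take an integer $i_0=O(\sqrt\Lambda)$ with $\Phi(-i_0)\le J/8$. Splitting $[-i_0,0]$ into unit intervals gives
\[
J/8\le\Delta_s(0)^2+\sum_{i=1}^{i_0}\Delta_s(-i)^2\,\Phi(1-i).
\]
So some $i\in\{0,\dots,i_0\}$ has $\Delta_s(-i)^2\Phi(1-i)\ge J/(16(i_0+1))$. Take the smallest $j$ with $\sqrt j\ge i+M$, and $A=(-\infty,-\sqrt j\,]$. Then $Y(t)\in A$ implies $V_t\le-i$, and Lemma~\ref{lem:identity} gives $D_s(A)\ge\Delta_s(-i)\PP(Y(s)\in A)$. Both probabilities $\PP(Y(t)\in A)$ equal $\Phi(1-i)e^{O(\sqrt\Lambda)}$. Hence $D_s(A)^2/q(A)\ge e^{-O(\sqrt\Lambda)}/N_\Gamma$. Since $j=O(\Lambda)$, Proposition~\ref{prop:test}(ii) applies at the enlarged sample sizes. \qed

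\subsection{Proof of Theorem~\ref{thm:uniform}}\label{apx:uniform}
Constants may depend on $\sigma$, $\Gs$ and $\eta$. Let $\Gamma=(1-\varepsilon_N)\Gs$. We use~\eqref{eq:decomp} with $h_1=\ind\{U\le p_1(X)\}$, $h_0=1-h_1$ and $\theta_s\asymp\varepsilon_N$. On $[-1,1]$, both $e_0$ and $e_1$ are at most $e_1(1)$. Hence $p_0$ and $p_1$ are at most $d<1$.

\paragraph{Proof of (i)}
Given $X$, observing $Y(t)$ is equivalent to observing $Z=U+\sigma\xi_t$. The density of $U$ given $Z=z$ is proportional to $\exp(zu/\sigma^2-u^2/(2\sigma^2))$ on $[0,1]$. Dropping the quadratic term changes probabilities by at most a constant factor. For $p\in(0,1)$ and $a\ge0$,
\[
\frac{\int_p^1e^{-au}\,du}{\int_0^1e^{-au}\,du}=e^{-ap}\,\frac{\int_0^{1-p}e^{-au}\,du}{\int_0^1e^{-au}\,du}\ge(1-p)e^{-ap},
\]
and for $a<0$ the ratio is at least $1-p$. Apply this with $p=p_1$, and after the reflection $u\mapsto1-u$ with $p=p_0$. We obtain $\EE[h_s\mid X,Z]\gtrsim\exp(-d|Z|/\sigma^2)$ for both $s$.

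The integrands in $J(\Gamma)$ are at most one, and they vanish unless $\EE[h_s\mid X,Z]<\theta_s$. This requires
\[
|\xi_t|\ge\frac\sigma d\log\frac1{\varepsilon_N}-O(1)=\gamma\sqrt{2\log N}-O(1).
\]
Thus $J(\Gamma)\le N^{-\gamma^2+o(1)}$. Since $\gamma>1$, Theorem~\ref{thm:info} gives the claim.

\paragraph{Proof of (ii)}
Fix $\gamma'\in(\gamma,1)$. Choose $A=(-\infty,-\sqrt j\,]$ with $\sqrt j=2+\sigma y$ and $y=\gamma'\sqrt{2\log N}+O(1)$. Then
\[
Y(0)\in A\iff\xi_0\le-y-\frac{1-X+U}\sigma,\qquad\qquad Y(1)\in A\implies\xi_1\le-y-\frac2\sigma .
\]
In particular, $q(A)\le2\Phi(-y)$. Restricting to $1-X+U\le1/y$ shows that $\PP(Y(0)\in A)\gtrsim y^{-2}\Phi(-y)$.

The derivative of $p_1$ is at most $3/16$, so $h_0=1$ implies $1-X+U\ge1-X+p_1(X)\ge d$. Therefore both $\PP(Y(0)\in A,\,h_0=1)$ and $\PP(Y(1)\in A)$ are at most $\Phi(-y-d/\sigma)\le e^{-dy/\sigma}\Phi(-y)$. Since $\delta_0/\theta_0=O(1)$, Lemma~\ref{lem:identity} and~\eqref{eq:decomp} give constants $c,C>0$ with
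\[
D_0(A)\ge\big(c\,\varepsilon_Ny^{-2}-Ce^{-dy/\sigma}\big)\Phi(-y).
\]
The second term in the bracket is negligible because $\gamma'>\gamma$. Hence $ND_0(A)^2/q(A)\ge N^{1-\gamma'^2-o(1)}$, while $\log(1/\alpha_A)=O(\log\log N)$. Proposition~\ref{prop:test}(ii) with $\beta=1/N$ completes the proof. \qed

\end{document}
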